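\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\GW}{\mathcal{GW}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of the Cost Relation between Gromov-Wasserstein\\ and Sub-Embedding Robust Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sub-embedding robust Wasserstein (SERW) cost of Alaya, B\'erar, Gasso and Rakotomamonjy compares two metric measure spaces through the worst pair of their low-distortion Euclidean embeddings. Its main guarantee is a two-sided cost relation with the Gromov-Wasserstein (GW) distance. We prove this relation in a few lines from one observation: the negative of an embedding is again an embedding, so the parallelogram law eliminates the transport plan. The argument uses no theorem of optimal transport, and it shows that {\it (i)} the lower bound needs no additive term; {\it (ii)} the upper bound needs no GW term, and its remaining term can be divided by $16$; {\it (iii)} SERW satisfies the triangle inequality but, contrary to the original claim, is not a distance. Small examples show that both of our constants are optimal.
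\end{abstract}

\section{Introduction}
\label{sec:introduction}

Optimal transport (OT) compares two distributions by means of a cost between their points~\citep{villani2009}. When the distributions live on unrelated metric spaces, no such cost is given. The Gromov-Wasserstein (GW) distance~\citep{memoli2011,sturm2012} then matches the distances inside one space with those inside the other. An alternative is to place both spaces in a third one and to transport there. \citet{sturm2006} minimizes the resulting cost over isometric embeddings, and versions with a prescribed target are studied by~\citet{salmona2024} and~\citet{beier2025}.

Inspired by the subspace robust distances of~\citet{paty2019}, \citet{alaya2022} instead \emph{maximize} over low-distortion embeddings into $\R^d$. This defines the sub-embedding robust Wasserstein (SERW) cost. The theorem that bridges it with GW is a two-sided cost relation, their Propositions~4 and~5, recalled in~\eqref{eq:old-lower} and~\eqref{eq:old-upper} below. The only earlier proof we know is the original one. Its lower bound passes through an auxiliary max-min problem, a description of the couplings of pushforward measures, and M\'emoli's comparison of GW with the Wasserstein distance. Its upper bound rests on M\'emoli's eccentricity bound and a long series of moment estimates.

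In this paper we use none of these tools. We attach to each space a single number, its embedding radius, and compare both GW and SERW with the two radii. Our contributions are the following.
\begin{itemize}
\item We prove the cost relation in full generality and with optimal constants (Proposition~\ref{prop:cost}). The ingredients are the parallelogram law, the formula for the variance, and the triangle and Cauchy-Schwarz inequalities.
\item We settle the other central claim of~\citet{alaya2022}, that SERW is a distance. Symmetry and the triangle inequality hold, and the latter takes one line. The claim itself is false, because every space with at least two points has positive cost to itself (Proposition~\ref{prop:metric}).
\item We give a cost relation for fixed embeddings (Proposition~\ref{prop:fixed}), where the moment term of the original lower bound has to be changed.
\end{itemize}

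Section~\ref{sec:preliminaries} fixes the setting and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} works out examples. All proofs are in Appendix~\ref{sec:proofs}, whose first three paragraphs contain the entire proof of the cost relation.

\section{Preliminaries}
\label{sec:preliminaries}

We keep the normalizations of~\citet{alaya2022}. A finite metric measure space (mm-space) $(X,d_X,\mu)$ is a finite metric space with a probability measure of full support. Each space has a base point, written $0$, and moments $M_p(\mu)=\int d_X^p(x,0)\diff\mu(x)$. Given a second mm-space $(Y,d_Y,\nu)$, the couplings $\Pi(\mu,\nu)$ are the probability measures on $X\times Y$ with marginals $\mu$ and $\nu$. We write $\cR_d$ for the orthogonal group of $\R^d$. For $f:X\to\R^d$, we write $f_\#\mu$ for the image measure and put $\norm{f}_\mu^2=\int\norm{f}^2\diff\mu$.

\paragraph{Wasserstein distance.}
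On finitely supported probability measures on $\R^d$, a metric $\cW_2$ is defined by $\cW_2^2(\rho,\rho')=\inf_{\gamma\in\Pi(\rho,\rho')}\int\norm{u-v}^2\diff\gamma(u,v)$ \citep[Chapter~6]{villani2009}. It plays no part in our proof of the cost relation.

\paragraph{Gromov-Wasserstein distance.}
We set
\begin{equation*}
\GW_2^2(\mu,\nu)=\frac12\inf_{\pi\in\Pi(\mu,\nu)}\iint\big(d_X(x,x')-d_Y(y,y')\big)^2\diff\pi(x,y)\diff\pi(x',y').
\end{equation*}

\paragraph{Metric embedding.}
For $\tau\geq1$, a \emph{$\tau$-embedding} of $X$ is a map $\phi:X\to\R^d$ such that
\begin{equation}
\label{eq:embedding}
\phi(0)=0\qquad\text{and}\qquad d_X(x,x')\leq\norm{\phi(x)-\phi(x')}\leq\tau\, d_X(x,x')\quad\text{for all }x,x'\in X.
\end{equation}

\begin{assumption}
\label{ass:main}
A dimension $d\geq1$ is fixed. Each finite mm-space $X$ under consideration comes with a bound $\tau_X\in[1,\infty)$, and the set $\cF_d(X)$ of all its $\tau_X$-embeddings is nonempty.
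\end{assumption}

This assumption is in force throughout. Assumption~1 of~\citet{alaya2022} is the special case where $\tau_X=O(\log|X|)$, $\tau_Y=O(\log|Y|)$ and $d=O(\log^2\max(|X|,|Y|))$, values chosen so that embeddings exist by the theorem of~\citet{bourgain1985}. Their interval $\mathcal D_{\mathrm{emb}}(X)$ of admissible distortions is our $[1,\tau_X]$.

\section{Embedding radii and robust OT}
\label{sec:results}

We first relate the embedding radius to the metric, then to SERW. The cost relation follows by putting the two comparisons end to end.

\subsection{Size of the embedding spaces}

\begin{definition}
The \emph{embedding radius} of $(X,d_X,\mu)$ is $R(\mu)=\sup_{\phi\in\cF_d(X)}\norm{\phi}_\mu$.
\end{definition}

\begin{lemma}
\label{lem:radius}
One has $M_2(\mu)\leq R^2(\mu)\leq\tau_X^2M_2(\mu)$ and $\frac12\iint d_X^2\diff\mu\diff\mu\leq R^2(\mu)$.
\end{lemma}

\subsection{Sub-embedding OT}

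\begin{definition}[\citealp{alaya2022}]
Put $J_{\phi,\psi,r,\pi}=\int\norm{\phi(x)-r(\psi(y))}^2\diff\pi(x,y)$. The SERW cost $\cS_d$ and its max-min companion, the embedding robust Wasserstein (ERW) cost $\cE_d$, are given by
\begin{align*}
\cS_d^2(\mu,\nu)&=\frac12\inf_{\pi\in\Pi(\mu,\nu)}\ \inf_{r\in\cR_d}\ \sup_{\phi\in\cF_d(X),\,\psi\in\cF_d(Y)}J_{\phi,\psi,r,\pi},\\
\cE_d^2(\mu,\nu)&=\frac12\inf_{r\in\cR_d}\ \sup_{\phi\in\cF_d(X),\,\psi\in\cF_d(Y)}\cW_2^2\big(\phi_\#\mu,(r\circ\psi)_\#\nu\big).
\end{align*}
\end{definition}

In SERW the embeddings are chosen after the plan, and independently of each other. Whatever correlation the plan creates between $\phi$ and $r\circ\psi$ can therefore be reversed by changing the sign of $\psi$. This gives the key estimate.

\begin{lemma}
\label{lem:sign}
One has $R^2(\mu)+R^2(\nu)\leq2\,\cS_d^2(\mu,\nu)\leq\big(R(\mu)+R(\nu)\big)^2$.
\end{lemma}

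Before turning to GW, we record which axioms of a distance are satisfied.

\begin{proposition}
\label{prop:metric}
Both $\cS_d$ and $\cE_d$ are symmetric and satisfy the triangle inequality. However, $\cS_d(\mu,\nu)=0$ if and only if $X$ and $Y$ are both single points. The same holds for $\cE_d$ when $d\geq2$.
\end{proposition}

\begin{remark}
\label{rem:metric}
Proposition~3 of~\citet{alaya2022} asserts that $\cS_d$ and $\cE_d$ are distances up to weak isomorphism, that is, up to measure-preserving embeddings. By Proposition~\ref{prop:metric} this is false; Section~\ref{sub:two-points} gives an explicit counterexample in every dimension. Their Proposition~2 says that $\cS_d(\mu,\nu)=0$ exactly when an optimal triple satisfies $\phi^\star_\#\mu=(r^\star\circ\psi^\star)_\#\nu$. In its proof, optimal means $2\cS_d^2(\mu,\nu)=\inf_\pi J_{\phi^\star,\psi^\star,r^\star,\pi}$. Since embeddings are injective, this infimum is $\cW_2^2(\phi^\star_\#\mu,(r^\star\circ\psi^\star)_\#\nu)$. The criterion is thus correct for any such triple, but only one-point spaces meet it.
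\end{remark}

\subsection{Cost relation between GW and SERW}

Propositions~4 and~5 of~\citet{alaya2022} state that
\begin{align}
\tfrac12\GW_2^2(\mu,\nu)&\leq\cS_d^2(\mu,\nu)+\alpha\,\underline{M}_{\mu,\nu},\label{eq:old-lower}\\
\cS_d^2(\mu,\nu)&\leq\beta\,\GW_2^2(\mu,\nu)+4\beta\,\overline{M}_{\mu,\nu}.\label{eq:old-upper}
\end{align}
Here $\alpha=2\inf(\tau_\phi\tau_\psi-1)\geq0$ and $\beta=2\sup(\tau_\phi^2+\tau_\psi^2)=2(\tau_X^2+\tau_Y^2)$, both taken over admissible distortions, and
\begin{align*}
\underline{M}_{\mu,\nu}&=2\big(M_1(\mu)+M_1(\nu)\big),\\
\overline{M}_{\mu,\nu}&=\big(\sqrt{M_2(\mu)}+\sqrt{M_1(\mu)}\big)\big(\sqrt{M_2(\nu)}+\sqrt{M_1(\nu)}\big)+M_2(\mu)+M_2(\nu).
\end{align*}
Our main result is the following stronger form.

\begin{proposition}[Cost relation]
\label{prop:cost}
Under Assumption~\ref{ass:main},
\begin{equation*}
\frac12\GW_2^2(\mu,\nu)\ \leq\ \cS_d^2(\mu,\nu)\ \leq\ \frac\beta4\big(M_2(\mu)+M_2(\nu)\big).
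\end{equation*}
In particular, \eqref{eq:old-lower} and~\eqref{eq:old-upper} hold.
\end{proposition}

The proof also avoids two invalid steps of the original one. The derivation of~\eqref{eq:old-lower} there bounds the product of the mean distances of $X$ and $Y$ by $4(M_1(\mu)+M_1(\nu))$, and that of~\eqref{eq:old-upper} bounds $M_1(\mu)$ by $\sqrt{M_1(\mu)}$. Both estimates fail once the metrics are multiplied by a large constant.

\subsection{Fixed sub-embeddings}

Fix a $\tau_\phi$-embedding $\phi$ of $X$ and a $\tau_\psi$-embedding $\psi$ of $Y$, and put
\begin{equation*}
\widetilde{\cS}_d^{\,2}(\mu,\nu)=\frac12\inf_{\pi\in\Pi(\mu,\nu)}\inf_{r\in\cR_d}J_{\phi,\psi,r,\pi},\qquad
\alpha_f=2(\tau_\phi\tau_\psi-1),\qquad\beta_f=2(\tau_\phi^2+\tau_\psi^2).
\end{equation*}
For this setting, \citet[Section~3.4]{alaya2022} restate~\eqref{eq:old-lower} and~\eqref{eq:old-upper} with the constants $\alpha_f$ and $\beta_f$. Their statement is printed with $\cS_d$, but its constants refer to the fixed pair, so we read it as concerning $\widetilde\cS_d$. The sign of $\psi$ is now chosen by the minimization, and the lower bound with $\alpha_f\underline M_{\mu,\nu}$ fails (Section~\ref{sub:dilations}). It holds with a different moment term.

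\begin{proposition}
\label{prop:fixed}
One has
\begin{equation*}
\frac12\GW_2^2(\mu,\nu)-\alpha_f\sqrt{M_2(\mu)M_2(\nu)}\ \leq\ \widetilde{\cS}_d^{\,2}(\mu,\nu)\ \leq\ \frac{\beta_f}4\big(M_2(\mu)+M_2(\nu)\big).
\end{equation*}
\end{proposition}

Suppose that every point lies within distance $4$ of its base point, as for normalized data. Then $M_2\leq4M_1$, so $\sqrt{M_2(\mu)M_2(\nu)}\leq\frac12(M_2(\mu)+M_2(\nu))\leq\underline M_{\mu,\nu}$, and the original form is recovered.

\section{Toy examples}
\label{sec:examples}

Below, $e$ is a unit vector of $\R^d$ and subsets of $\R$ carry the usual metric.

\subsection{Three points against one}

Let $X=\{-1,0,1\}$ with the uniform measure and $\tau_X=1$, and let $Y=\{0\}$. Every value of $J$ equals $M_2(\mu)=2/3$, so $\cS_d^2=1/3$. On the other hand, $\GW_2^2=\frac12\iint|x-x'|^2\diff\mu\diff\mu=2/3$. Hence the constant $\frac12$ in Proposition~\ref{prop:cost} is optimal.

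\subsection{Two points against themselves}
\label{sub:two-points}

Let $X=Y=\{0,1\}$, $\tau_X=\tau_Y=\tau$ and $\mu=\nu=(1-p)\delta_0+p\delta_1$, where $\frac12\leq p<1$. A coupling is determined by the mass $q\in[2p-1,p]$ that it gives to $(1,1)$. With $u=\phi(1)$ and $v=r(\psi(1))$,
\begin{equation*}
J_{\phi,\psi,r,\pi}=p\norm u^2+p\norm v^2-2q\langle u,v\rangle\leq2(p+q)\tau^2,
\end{equation*}
and the choice $u=-v=\tau e$ gives equality for all $q$ at once. Therefore
\begin{equation*}
\cE_d^2(\mu,\mu)=\cS_d^2(\mu,\mu)=(3p-1)\tau^2>0 .
\end{equation*}
So neither cost is a distance. One may regard $X$ as a subset of $\R$ and $Y$ as a subset of $\R^2$, to meet the hypothesis of distinct ambient dimensions in~\citet{alaya2022}. The upper bound of Proposition~\ref{prop:cost} equals $2p\tau^2$ here, and letting $p\to1$ shows that its constant $\frac14$ is optimal.

\subsection{Dilations}
\label{sub:dilations}

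Fix $1<\lambda\leq\tau_X$, and let $X=\{0,t\}$ and $Y=\{0,\lambda t\}$ with uniform measures, where $t>0$. For every coupling $\pi$, the norms of $d_X$ and $d_Y$ in $L^2(\pi\otimes\pi)$ are $t/\sqrt2$ and $\lambda t/\sqrt2$. Thus $\GW_2^2\geq(\lambda-1)^2t^2/4$, whereas $\underline M_{\mu,\nu}=(1+\lambda)t$. The embeddings $\phi(x)=\lambda xe$ and $\psi(y)=ye$ give $\widetilde\cS_d=0$ and $\alpha_f=2(\lambda-1)$. Hence $\frac12\GW_2^2\leq\widetilde\cS_d^{\,2}+\alpha_f\underline M_{\mu,\nu}$ fails for large $t$.

These two spaces are weakly isomorphic. So the example also shows that no redefinition of SERW could both vanish on weakly isomorphic spaces and satisfy~\eqref{eq:old-lower}.

\section{Conclusion}

The cost relation between GW and SERW follows from the symmetry $\psi\mapsto-\psi$ of the embedding spaces. The proof also shows the limits of the relation. Up to a factor $2$, the squared SERW cost is the sum of two numbers computed from $X$ and $Y$ separately. It dominates GW, but it does not become small when the spaces resemble each other. The distances of~\citet{paty2019} escape this effect because they apply one and the same projection to both measures.

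\appendix

\section{Proofs}
\label{sec:proofs}

For a probability measure $\eta$ on a finite set and an $\R^d$-valued function $f$, expanding the square gives the variance formula
\begin{equation}
\label{eq:variance}
\frac12\iint\norm{f(s)-f(s')}^2\diff\eta(s)\diff\eta(s')=\norm f_\eta^2-\Big\|\int f\diff\eta\Big\|^2\leq\norm f_\eta^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:radius}}

Let $\phi\in\cF_d(X)$. Taking $x'=0$ in~\eqref{eq:embedding} gives $M_2(\mu)\leq\norm\phi_\mu^2\leq\tau_X^2M_2(\mu)$. Since $d_X(x,x')\leq\norm{\phi(x)-\phi(x')}$, formula~\eqref{eq:variance} gives $\frac12\iint d_X^2\diff\mu\diff\mu\leq\norm\phi_\mu^2$. Take the supremum over $\phi$.\qed

\subsection{Proof of Lemma~\ref{lem:sign}}

Fix $\pi$ and $r$. If $\psi\in\cF_d(Y)$, then $-\psi\in\cF_d(Y)$. The parallelogram law and the triangle inequality in $L^2(\pi;\R^d)$ give
\begin{equation}
\label{eq:parallelogram}
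\frac12\big(J_{\phi,\psi,r,\pi}+J_{\phi,-\psi,r,\pi}\big)=\norm\phi_\mu^2+\norm\psi_\nu^2
\qquad\text{and}\qquad
J_{\phi,\psi,r,\pi}\leq\big(\norm\phi_\mu+\norm\psi_\nu\big)^2 .
\end{equation}
So $\sup_{\phi,\psi}J_{\phi,\psi,r,\pi}$ lies between $R^2(\mu)+R^2(\nu)$ and $(R(\mu)+R(\nu))^2$. Neither bound depends on $\pi$ or $r$.\qed

\subsection{Proof of Proposition~\ref{prop:cost}}

For $a,b\geq0$ we have $(a-b)^2\leq a^2+b^2$. This gives the first step below, which is familiar from the cone structure of the space of mm-spaces~\citep[Section~4.1]{sturm2012}. The next four steps are Lemmas~\ref{lem:radius} and~\ref{lem:sign}, and the last is the Cauchy-Schwarz inequality:
\begin{align*}
\GW_2^2(\mu,\nu)&\leq\frac12\iint d_X^2\diff\mu\diff\mu+\frac12\iint d_Y^2\diff\nu\diff\nu\leq R^2(\mu)+R^2(\nu)\leq2\,\cS_d^2(\mu,\nu),\\
2\,\cS_d^2(\mu,\nu)&\leq\big(R(\mu)+R(\nu)\big)^2\leq\Big(\tau_X\sqrt{M_2(\mu)}+\tau_Y\sqrt{M_2(\nu)}\Big)^2\leq\frac\beta2\big(M_2(\mu)+M_2(\nu)\big).
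\end{align*}
Finally, \eqref{eq:old-lower} and~\eqref{eq:old-upper} follow because $\alpha\underline M_{\mu,\nu}\geq0$ and $\overline M_{\mu,\nu}\geq M_2(\mu)+M_2(\nu)$.\qed

\subsection{Proof of Proposition~\ref{prop:metric}}

\textbf{Symmetry.} The map $\psi\mapsto r\circ\psi$ permutes $\cF_d(Y)$. So $r$ may be replaced by the identity in both definitions, which are then symmetric.

\medskip\noindent
\textbf{Triangle inequality.} Let $(Z,d_Z,\eta)$ be a third space. By Lemma~\ref{lem:sign},
\begin{equation*}
\sqrt2\,\cS_d(\mu,\eta)\leq R(\mu)+R(\eta)\leq\sqrt2\,\cS_d(\mu,\nu)+\sqrt2\,\cS_d(\nu,\eta).
\end{equation*}
For ERW we argue as in~\citet{paty2019}. Fix $\psi\in\cF_d(Y)$. For all $\phi\in\cF_d(X)$ and $\zeta\in\cF_d(Z)$,
\begin{equation*}
\cW_2(\phi_\#\mu,\zeta_\#\eta)\leq\cW_2(\phi_\#\mu,\psi_\#\nu)+\cW_2(\psi_\#\nu,\zeta_\#\eta)\leq\sqrt2\,\cE_d(\mu,\nu)+\sqrt2\,\cE_d(\nu,\eta),
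\end{equation*}
and the supremum of the left side is $\sqrt2\,\cE_d(\mu,\eta)$.

\medskip\noindent
\textbf{Vanishing.} Both costs vanish if $X$ and $Y$ are single points. Conversely, $2\cS_d^2(\mu,\nu)\geq M_2(\mu)+M_2(\nu)$ by Lemmas~\ref{lem:radius} and~\ref{lem:sign}. As the measures have full support, $\cS_d(\mu,\nu)=0$ forces $X=\{0\}$ and $Y=\{0\}$. If $\cE_d(\mu,\nu)=0$, then comparing supports gives $\phi(X)=r(\psi(Y))$ for all $\phi$, $\psi$ and $r$. So $\phi(X)=\psi(Y)$ is a finite set invariant under $\cR_d$. For $d\geq2$ it must be $\{0\}$, and we conclude because $\phi$ and $\psi$ are injective.\qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

The inequality in~\eqref{eq:parallelogram} gives
\begin{equation*}
J_{\phi,\psi,r,\pi}\leq\Big(\tau_\phi\sqrt{M_2(\mu)}+\tau_\psi\sqrt{M_2(\nu)}\Big)^2\leq\frac{\beta_f}2\big(M_2(\mu)+M_2(\nu)\big),
\end{equation*}
which is the upper bound.

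For the lower bound we combine the pointwise distortion estimate of~\citet{alaya2022} with the reverse triangle inequality, used as in~\citet{memoli2011}. Fix $\pi$ and $r$, and put $h(x,y)=\phi(x)-r(\psi(y))$. For two pairs $(x,y)$ and $(x',y')$, write
\begin{equation*}
a=d_X(x,x'),\qquad b=d_Y(y,y'),\qquad A=\norm{\phi(x)-\phi(x')},\qquad B=\norm{\psi(y)-\psi(y')}.
\end{equation*}
Then $a\leq A\leq\tau_\phi a$, $b\leq B\leq\tau_\psi b$ and $|A-B|\leq\norm{h(x,y)-h(x',y')}$. Hence
\begin{equation*}
(a-b)^2\leq(A-B)^2+2(AB-ab)\leq\norm{h(x,y)-h(x',y')}^2+\alpha_f\,ab .
\end{equation*}
Since $a\leq d_X(x,0)+d_X(x',0)$, the norm of $a$ in $L^2(\pi\otimes\pi)$ is at most $2\sqrt{M_2(\mu)}$. Likewise, that of $b$ is at most $2\sqrt{M_2(\nu)}$. Integrating against $\pi\otimes\pi$, and applying~\eqref{eq:variance} to $h$ and the Cauchy-Schwarz inequality to $ab$, we get
\begin{equation*}
2\,\GW_2^2(\mu,\nu)\leq2J_{\phi,\psi,r,\pi}+4\alpha_f\sqrt{M_2(\mu)M_2(\nu)}.
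\end{equation*}
Divide by $4$ and take the infimum over $\pi$ and $r$.\qed

\end{document}
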